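# A Short Proof of the Hybrid Lyapunov Theorem for Compact Sets on $C^1$-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the hybrid Lyapunov theorem of Jirwankar, Ochoa, and Sanfelice. The theorem asserts that a compact set is uniformly globally pre-asymptotically stable for a hybrid inclusion on a $C^1$-manifold if a proper, locally Lipschitz Lyapunov function candidate satisfies any one of six decrease conditions. We show that, on compact sets where the candidate is positive, all six conditions yield exponential rates. One estimate and one argument then cover every case. The proof uses no metric, no embedding, and no regularity of the system data, and it does not need Rademacher's theorem on the manifold.

**Index Terms.** Hybrid inclusions, Lyapunov methods, nonsmooth analysis, manifolds.

## I. Introduction

We consider Lyapunov certificates for hybrid systems whose state belongs to a manifold. The central stability result of [1] is a hybrid Lyapunov theorem for compact sets [1, Thm. 5.15]. Its six alternative conditions allow the Lyapunov function to decrease strictly during both flows and jumps, or during only one of them when the hybrid time domains are suitably constrained.

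### A. On the Number of Cases

In Euclidean space, such conditions appear in [2, Thm. 3.18], in the separate relaxations that follow it in [2, Ch. 3], and in [3, Thm. 3.19]. Weaker persistence requirements are studied in [4], and lower semicontinuous decrease rates in [5].

The proof in [1] also proceeds condition by condition. It gives an argument for each of four conditions and refers the other two to a symmetry between flows and jumps. The derivative of the Lyapunov function along solutions is bounded in a separate lemma, which invokes a manifold version of Rademacher's theorem.

### B. Contributions

We prove [1, Thm. 5.15] under its original hypotheses (Theorem 3.5). The simplification has three parts.

1. We use a single estimate along solutions, namely an exponential bound (Lemma 3.4). Its proof differentiates only functions of time.
2. We confine a solution to a compact set using only the values of the Lyapunov function at its two endpoints. No hitting times or sums of dissipation terms are needed.
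3. On that compact set, each of the six conditions yields a pair of exponential rates. The cases then differ only in the entries of Table I.

The results of [1] on existence of solutions, closedness of solution sets, and invariance are not needed and are not treated here.

*Relation with previous work:* The ingredients are classical. Bounding the overshoot and then the time spent in a compact annulus is the usual route to uniform attractivity; see [2, Thm. 3.18]. Exponential rates for flows and jumps appear in [6] and [2, Ch. 3]. Such rates can also be obtained by rescaling the Lyapunov function [7], a construction we avoid by working on compact sets. The chain rule in Lemma 3.4 is standard in Euclidean space; see [8, Ch. 4] and [9, Sec. 2]. Tangency of velocities to the flow set is recorded for manifolds in [10, Lem. 1]. Our contribution is to combine these ingredients so that the six conditions share one proof.

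*Organization:* Section II fixes the model and the stability notions. Section III proves the exponential estimate and the theorem, and illustrates both with a running example.

## II. Preliminaries

### A. Notation

A function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero. For such a function $\sigma$, we write $\sigma^k$ for its $k$-fold composition, with $\sigma^0$ the identity.

Throughout, $\mathcal M$ is a finite-dimensional $C^1$-manifold, Hausdorff and second countable but possibly disconnected. We write $\rho\in\mathcal{PD}(\mathcal A)$ if $\rho:\mathcal M\to\mathbb R_{\ge0}$ vanishes exactly on $\mathcal A$. A function $V:\mathcal M\to\mathbb R_{\ge0}$ is *proper* if all its sublevel sets $\{V\le r\}$ are compact.

### B. Nonsmooth analysis

A function $V:\mathcal M\to\mathbb R$ is *locally Lipschitz* if it is so in charts. Let $(U,\varphi)$ be a chart at $x$, and let $\widetilde V:=V\circ\varphi^{-1}$. The generalized directional derivative of $V$ in the direction $w\in\mathrm T_x\mathcal M$ is
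$$
V^\circ(x,w):=\limsup_{y\to\varphi(x),\ h\searrow0}\frac{\widetilde V(y+h\,\mathrm d\varphi_x(w))-\widetilde V(y)}{h}.
$$
For $x\in C\subset\mathcal M$, the tangent cone $\mathrm T^{\mathcal M}_C(x)$ consists of the vectors $w$ such that $\mathrm d\varphi_x(w)=\lim_k(\varphi(x_k)-\varphi(x))/h_k$ for some $x_k\in C\cap U$ with $x_k\to x$ and some $h_k\searrow0$. These are the chart-independent notions used in [1]; see also [11].

A curve $z$ in $\mathcal M$ is *locally absolutely continuous* if $\psi\circ z$ is locally absolutely continuous for every $C^1$-function $\psi:\mathcal M\to\mathbb R$.

### C. Hybrid systems and stability

A geometric hybrid system $\mathcal H=(C,F,D,G,\mathcal M)$ is given by
$$
\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,
$$
where $C,D\subset\mathcal M$, $F(x)\subset\mathrm T_x\mathcal M$, and $G(x)\subset\mathcal M$. Nothing else is assumed about the data. We let $X$ be the closure of $C\cup D\cup G(D)$.

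A *hybrid time domain* is the union of a nested sequence of sets of the form $\bigcup_{j=0}^{k}[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{k+1}$. Its points are totally ordered by $(s,i)\preceq(t,j)$, meaning $s\le t$ and $i\le j$.

**Definition 2.1 (Solutions).** A map $\phi$ from a hybrid time domain to $\mathcal M$ is a solution to $\mathcal H$ if $\phi(0,0)\in\overline C\cup D$ and the following hold:

1. on each interval $I^j:=\{t:(t,j)\in\operatorname{dom}\phi\}$ with nonempty interior, $\phi(\cdot,j)$ is locally absolutely continuous, belongs to $C$ on $\operatorname{int}I^j$, and satisfies $\frac{d\phi}{dt}(t,j)\in F(\phi(t,j))$ for almost all $t$;
2. if $(t,j),(t,j+1)\in\operatorname{dom}\phi$, then $\phi(t,j)\in D$ and $\phi(t,j+1)\in G(\phi(t,j))$.

It is a solution *from* $S$ if $\phi(0,0)\in S$.

**Definition 2.2 (Uniform global pre-asymptotic stability).** A nonempty compact set $\mathcal A\subset\mathcal M$ is uniformly globally pre-asymptotically stable (UGpAS) for $\mathcal H$ if it has the following three properties.

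1. *Lyapunov stability:* for each neighborhood $U$ of $\mathcal A$, there is a neighborhood $W$ of $\mathcal A$ such that all solutions from $W$ remain in $U$.
2. *Lagrange stability:* for each compact neighborhood $R$ of $\mathcal A$, there is a compact neighborhood of $\mathcal A$ in which all solutions from $R$ remain.
3. *Uniform pre-attractivity:* for all compact neighborhoods $R,U$ of $\mathcal A$, there is $\tau\ge0$ such that every solution $\phi$ from $R$ satisfies $\phi(t,j)\in U$ whenever $(t,j)\in\operatorname{dom}\phi$ and $t+j\ge\tau$.

In [1], these properties are required of maximal solutions. We establish them for all solutions.

## III. Lyapunov Theorem for Geometric Hybrid Dynamical Systems

### A. An Exponential Estimate Along Solutions

The following is the global case of [1, Def. 5.11].

**Definition 3.1 (Lyapunov function candidate).** A function $V:\mathcal M\to\mathbb R_{\ge0}$ is a Lyapunov function candidate with respect to $\mathcal A$ if it is locally Lipschitz and, for each $x\in X$, $V(x)=0$ if and only if $x\in\mathcal A$.

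**Definition 3.2 ($\dot V$, $\Delta V$, and rates).** For $x\in C$ and $x\in D$, respectively, let
$$
\dot V(x):=\sup_{w\in F(x)\cap\mathrm T^{\mathcal M}_C(x)}V^\circ(x,w),\qquad \Delta V(x):=\sup_{g\in G(x)}V(g)-V(x),
$$
with $\sup\varnothing=-\infty$. A pair $(a,b)\in\mathbb R^2$ is a *rate on* $S\subset\mathcal M$ if
$$
\dot V\le aV\ \text{ on } C\cap S,\qquad \Delta V\le(e^b-1)V\ \text{ on } D\cap S. \tag{1}
$$

**Example 3.3 (A square-root reset).** Let $\mathcal M:=\mathbb R^2\times\{0,1\}$, with state $x=(z,k)$. Let $\mathcal A:=\{0\}\times\{0,1\}$ and $V(x):=|z_1|+|z_2|$. Take $C:=\mathcal M$, $D:=\mathbb R^2\times\{0\}$, and
$$
F(x):=(-z,0),\qquad G(x):=\big((\sqrt{V(x)},0),1\big).
$$
Then $\dot V=-V$ and $V(G(x))=\sqrt{V(x)}$. No rate exists on $\mathcal M$. However, for each $\delta>0$, the pair $(-1,-\frac12\ln\delta)$ is a rate on $\{V\ge\delta\}$.

After a jump, solutions stay in the set $\{z_2=0\}$, where $V$ is not differentiable. Hence this null set cannot be discarded when differentiating $V$ along solutions, as is done in the proof of [1, Lem. 5.14]. The next proof does not discard it. ▲

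**Lemma 3.4 (Exponential estimate).** *Let $V:\mathcal M\to\mathbb R_{\ge0}$ be locally Lipschitz, and let $(a,b)$ be a rate on $S$. Let $\phi$ be a solution to $\mathcal H$ that belongs to $S$ at all hybrid times from $p=(s,i)$ to $q=(t,j)$, where $p\preceq q$ are in $\operatorname{dom}\phi$. Then*
$$
V(\phi(q))\le e^{a(t-s)+b(j-i)}\,V(\phi(p)). \tag{2}
$$
*If $i=j$, only the first inequality in (1) is needed.*

*Proof:* Let $z:=\phi(\cdot,k)$ on a nondegenerate interval of flow $I$ between $p$ and $q$, and pick $u_0\in I$. Choose a chart $(U,\varphi)$ at $z(u_0)$ in which $\widetilde V$ is Lipschitz. Choose also a $C^1$ bump function $\chi$ with compact support in $U$ and $\chi(z(u_0))=1$.

The functions $\chi$ and $\chi\varphi$, extended by zero, are $C^1$ on $\mathcal M$. Hence, near $u_0$, $\chi\circ z$ is positive, $z$ lies in $U$, and
$$
y:=\varphi\circ z=\frac{(\chi\varphi)\circ z}{\chi\circ z}
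$$
is absolutely continuous. Thus $z$ is continuous and $V\circ z=\widetilde V\circ y$ is absolutely continuous near $u_0$.

For almost all $u\in\operatorname{int}I$ near $u_0$, both $y$ and $V\circ z$ are differentiable at $u$, and $\dot z(u)\in F(z(u))$. Since $z$ lies in $C$ near $u$, also $\dot z(u)\in\mathrm T^{\mathcal M}_C(z(u))$. The Lipschitz property gives $\widetilde V(y(u+h))=\widetilde V(y(u)+h\dot y(u))+o(h)$. Therefore,
$$
(V\circ z)'(u)\le V^\circ(z(u),\dot z(u))\le\dot V(z(u))\le aV(z(u)).
$$
As $u_0$ is arbitrary, $e^{-au}V(z(u))$ is nonincreasing on $I$. By (1), each jump between $p$ and $q$ multiplies $V$ by at most $e^b$. Chaining these finitely many bounds gives (2). ∎

The continuity of flows just shown implies that every solution takes its values in $X$. Indeed, each value is the initial value, the result of a jump, or a limit of points of $C$.

### B. Hybrid Lyapunov Theorem on $C^1$-Manifolds

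The next result is [1, Thm. 5.15], with some constants renamed. In it, $\rho_C$ and $\rho_D$ denote lower semicontinuous functions in $\mathcal{PD}(\mathcal A)$. Inequalities for $\dot V$ are required on $C$, and those for $\Delta V$ on $D$.

**Theorem 3.5 (Hybrid Lyapunov Theorem).** *Let $\mathcal A\subset\mathcal M$ be nonempty and compact, and let $V$ be a proper Lyapunov function candidate with respect to $\mathcal A$. Then $\mathcal A$ is UGpAS for $\mathcal H$ if one of the following holds.*

**(a)** *$\dot V\le-\rho_C$ and $\Delta V\le-\rho_D$ for some $\rho_C,\rho_D$.*

**(b)** *$\dot V\le-\rho_C$ for some $\rho_C$, and $\Delta V\le0$. For each compact neighborhood $R$ of $\mathcal A$, there are $\gamma\in\mathcal K_\infty$ and $N\ge0$ such that $t\ge\gamma(t+j)-N$ on the domain of every solution from $R\setminus\mathcal A$.*

**(c)** *$\dot V\le0$, and $\Delta V\le-\rho_D$ for some $\rho_D$. For each compact neighborhood $R$ of $\mathcal A$, there are $\gamma\in\mathcal K_\infty$ and $N\ge0$ such that $j\ge\gamma(t+j)-N$ on the domain of every solution from $R\setminus\mathcal A$.*

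**(d)** *$\dot V\le\lambda_cV$ and $\Delta V\le(e^{\lambda_d}-1)V$ for some $\lambda_c,\lambda_d\in\mathbb R$. There are $M,\mu>0$ such that $\lambda_ct+\lambda_dj\le M-\mu(t+j)$ on the domain of every solution.*

**(e)** *$\dot V\le\lambda_cV$ for some $\lambda_c\in\mathbb R$, and $\Delta V\le-\rho_D$ for some $\rho_D$. For each compact neighborhood $R$ of $\mathcal A$, there is $T\ge0$ such that $t\le T$ on the domain of every solution from $R\setminus\mathcal A$.*

**(f)** *$\dot V\le-\rho_C$ for some $\rho_C$, and there is $\sigma\in\mathcal K_\infty$ with $V(g)\le\sigma(V(x))$ for all $x\in D$ and $g\in G(x)$. For each compact neighborhood $R$ of $\mathcal A$, there is $J>0$ such that $j\le J$ on the domain of every solution from $R\setminus\mathcal A$.*

*Proof:* Fix a compact neighborhood $R$ of $\mathcal A$; one exists because $\mathcal M$ is locally compact. Fix also the data that the assumed condition assigns to $R$. For a solution $\phi$ from $R$, write $v:=V\circ\phi$. The proof refers to the following table, whose constants $c$ and $d$ are chosen in Step 2.

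**Table I.** Overshoot bounds, rates on the set $K$, and exponents.

| Condition | $\kappa(\ell)$ | $(a,b)$ | $\theta(n)$ |
|---|---|---|---|
| (a) | $\ell$ | $(-c,-c)$ | $cn$ |
| (b) | $\ell$ | $(-c,0)$ | $c(\gamma(n)-N)$ |
| (c) | $\ell$ | $(0,-c)$ | $c(\gamma(n)-N)$ |
| (d) | $e^M\ell$ | $(\lambda_c,\lambda_d)$ | $\mu n-M$ |
| (e) | $e^{\lvert\lambda_c\rvert T}\ell$ | $(\lambda_c,-c)$ | $c(n-T)-\lvert\lambda_c\rvert T$ |
| (f) | $\max_{0\le k\le J}\sigma^k(\ell)$ | $(-c,d)$ | $c(n-J)-dJ$ |

In every row, $\kappa\in\mathcal K_\infty$.

*Step 1. Every solution from $R$ satisfies*
$$
v(q)\le\kappa(v(p))\qquad\text{for all } p=(s,i)\preceq q=(t,j)\text{ in }\operatorname{dom}\phi. \tag{3}
$$
Lemma 3.4 applies on $S=\mathcal M$ with the rate $(0,0)$ under (a)–(c), $(\lambda_c,\lambda_d)$ under (d), and $(\lambda_c,0)$ under (e). Under (f), it shows that $v$ does not increase during flows, so $v(q)\le\sigma^{j-i}(v(p))$.

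If $\phi(0,0)\in\mathcal A$, these bounds give $v\equiv0$, and (3) holds. Otherwise, they give (3) because $t-s\le T$ under (e), $j-i\le J$ under (f), and $\lambda_c(t-s)+\lambda_d(j-i)\le M$ under (d). For the last inequality, note that if $p\ne q$, then $\phi$ flows or jumps from $p$. Hence $\phi(p)\in\overline C\cup D$, and the tail of $\phi$ from $p$ is a solution to which (d) applies.

*Step 2. For each $\varepsilon>0$, there is $\tau\ge0$ such that every solution from $R$ satisfies $v(t,j)\le\varepsilon$ whenever $t+j\ge\tau$.*

Define
$$
\delta:=\kappa^{-1}(\varepsilon),\qquad r:=\kappa\big(\max\nolimits_RV\big),\qquad K:=\{x\in X:\delta\le V(x)\le r\}.
$$
The set $K$ is compact and disjoint from $\mathcal A$. A positive lower semicontinuous function on a compact set has a positive lower bound. Hence there is $c>0$ such that each of $\rho_C,\rho_D$ occurring in the assumed condition is at least $cV$ on $K$. Under (f), pick also $d\ge0$ with $\sigma(r)\le e^d\delta$, so that $\sigma(V)\le e^dV$ on $K$.

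Since $-c\le e^{-c}-1$, the pair $(a,b)$ in Table I is a rate on $K$. Moreover, the constraint on time domains in the assumed condition (none is needed in (a)) gives
$$
at+bj\le-\theta(t+j) \tag{4}
$$
on the domain of every solution from $R\setminus\mathcal A$. In every row, $\theta(n)\to\infty$ as $n\to\infty$. Choose $\tau\ge0$ such that $re^{-\theta(n)}\le\varepsilon$ for all $n\ge\tau$.

Now suppose that $v(q)>\varepsilon$ at some $q=(t,j)$. Applying (3) on both sides of an arbitrary $p\preceq q$ gives
$$
\delta<\kappa^{-1}(v(q))\le v(p)\le\kappa(v(0,0))\le r .
$$
Thus $\phi$ lies in $K$ from $(0,0)$ to $q$, and in particular it starts in $R\setminus\mathcal A$. Lemma 3.4 on $K$ and (4) yield
$$
\varepsilon<v(q)\le re^{at+bj}\le re^{-\theta(t+j)},
$$
so $t+j<\tau$.

*Step 3. The set $\mathcal A$ is UGpAS.*

By (3), solutions from $R$ remain in $R\cup\{V\le r\}$, which is a compact neighborhood of $\mathcal A$. This is Lagrange stability.

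Next, let $U$ be a neighborhood of $\mathcal A$. The continuous function $V$ is positive on the compact set $(X\setminus\operatorname{int}U)\cap\{V\le1\}$. Hence $X\cap\{V\le\varepsilon\}\subset U$ for some $\varepsilon\in(0,1)$. Since solutions lie in $X$, Step 2 gives uniform pre-attractivity.

Finally, the open set
$$
W:=\operatorname{int}R\cap\big(\{V<\kappa^{-1}(\varepsilon)\}\cup(\mathcal M\setminus X)\big)
$$
contains $\mathcal A$. A solution from $W$ starts in $X$, so $v(0,0)<\kappa^{-1}(\varepsilon)$. By (3), it remains in $X\cap\{V\le\varepsilon\}\subset U$. This is Lyapunov stability. ∎

**Example 3.6 (A square-root reset, revisited).** The system in Example 3.3 satisfies (f) with $\rho_C=V$, $\sigma(\ell)=\sqrt\ell$, and $J=1$. Hence $\mathcal A$ is UGpAS, and (3) holds with $\kappa(\ell)=\max\{\ell,\sqrt\ell\}$.

No linear $\kappa$ works here, whereas one always does under (e). Thus (f) is not an exact mirror image of (e). On the set $K$ this difference disappears, which is why Step 2 treats both conditions alike. ▲

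## IV. Conclusion

We have proved the hybrid Lyapunov theorem of [1], for compact sets and proper locally Lipschitz candidates, from one exponential estimate. The estimate is used on the whole manifold to bound the overshoot, and then on a compact set to bound the convergence time. The differentiable structure is used only in Lemma 3.4. For the same class of candidates, any further decrease condition that supplies the bound (3), together with rates on the sets $K$ satisfying (4) with $\theta(n)\to\infty$, is covered by the same argument.
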